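# Worst-Case Convergence Rates of Monotone Split-Complex Gradient Algorithms for Recurrent Neural Networks with Unbounded Weights

Claude

*Autonomous unpublished manuscript*

This letter studies what happens to the convergence of split-complex gradient algorithms for recurrent networks when the weights are not assumed to be bounded. For a training sequence of length $Q$, a small learning rate decaying like $k^{-(1-1/Q)}$ keeps the error monotone and makes the mean gradient norm $O(k^{-1/(2Q)})$, provided that the activation and its first two derivatives are bounded. For every $Q\ge7$, we give explicit training sets for a single split-complex tanh neuron that show the exponent $1/(2Q)$ to be sharp. The lower bounds concern runs whose error falls below a fixed positive level. They cover the normalized algorithms with gain at most one and any nonnegative regularization. They also cover monotone runs of any nonincreasing learning rate schedule, for almost all initial weights. For $Q\ge9$, every method whose straight-line steps stay below that level needs at least $\zeta^{-p}$ steps to reach a small gradient norm $\zeta$, where the data can be chosen to make $p$ arbitrarily close to $Q/2-4$. For tanh networks, no bound of this last kind can have an exponent above $Q/2$.

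## 1 Introduction

Split-complex networks apply a real activation function separately to the real and imaginary parts of each net input. Xu, Zhang, and Liu (2010) analyzed three split-complex nonlinear gradient descent (SCNGD) algorithms for complex-valued recurrent neural networks (CVRNNs): a standard one, a normalized one, and an adaptive normalized one in the manner of Mandic (2004). They proved that the error decreases and the gradient tends to zero. Their theorems assume that the weights remain bounded during training, and the admissible learning rate depends on the bound.

Under that assumption, the usual descent argument reaches gradient norm $\zeta$ in $O(\zeta^{-2})$ iterations. This is the optimal order for general functions with a Lipschitz gradient (Carmon, Duchi, Hinder, & Sidford, 2020). The length $Q$ of the training sequence affects only the constant. We show that without the assumption $Q$ enters the exponent, and we determine that exponent for monotone SCNGD algorithms.

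The difficulty of recurrent training is usually attributed to exploding and vanishing gradients (Bengio, Simard, & Frasconi, 1994; Pascanu, Mikolov, & Bengio, 2013). Miller and Hardt (2019) showed that gradient descent can diverge for an unstable linear recurrence. Shamir (2019) proved that deep scalar linear networks can need a time exponential in the depth, but the dependence on the accuracy there is logarithmic. Very wide recurrent networks can be trained in polynomial time (Allen-Zhu, Li, & Song, 2019). For general objectives without a Lipschitz gradient, Patel and Berahas (2022) and Varner and Patel (2024) built piecewise-defined functions on which many methods fail.

Two earlier results are closest to ours. Zhang (2024) found the worst-case complexity of Bregman gradient methods when the Hessian grows polynomially. His example $1/(\sqrt2+\ln(1+x_1^2))+x_1^\alpha x_2^2$ has a valley that descends slowly and narrows toward infinity. We use this mechanism, and our upper bound is a Euclidean counterpart of his. That example is a freely designed function, however, and its valley is straight, so one descent step along the floor reaches any accuracy. Jarre (2013) treated all descent methods at once by counting the line segments needed to follow a curved valley, an idea that we also use. His bound grows with the number of variables at a fixed accuracy.

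Our contribution is a valley that is slow, narrow, and curved at once, and that arises from an actual network with two complex weights and bounded data. Its sharpness grows at the largest polynomial rate possible for any CVRNN on $Q$ samples. This gives the exact exponent $2Q$ for the gradient algorithms described in the abstract when $Q\ge7$. It also gives an exponent linear in $Q$ for all methods whose steps stay in a low sublevel set, however many derivatives they use. We know of no earlier lower bound for recurrent networks in which the exponent of the accuracy grows with the sequence length.

Sections 2 to 4 fix the notation, the network, and the algorithms. Section 5 describes the training set, section 6 states the results, and section 7 concludes. All proofs are in the appendix.

## 2 Some Definitions

We identify $\mathbb C^n$ with $\mathbb R^{2n}$. All derivatives are real derivatives, and "almost every" refers to Lebesgue measure. Vectors carry the Euclidean norm and matrices the operator norm. Let $E$ be an error function and $\{w^k\}_{k\ge0}$ a weight sequence, which we call a run.

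**Definition 1.** The gradient norms and their means are
$$G(w)=\|\nabla E(w)\|,\qquad G_k=G(w^k),\qquad \Gamma_k=\frac1k\sum_{j=0}^{k-1}G_j. \tag{2.1}$$

**Definition 2.** A run is *monotone* if $E(w^{k+1})\le E(w^k)$ for all $k$. It is a *polygonal path in a set* $\Omega$ if every segment $[w^k,w^{k+1}]$ lies in $\Omega$.

## 3 CVRNN with Split-Complex Activation Function

We use the model of Xu et al. (2010), with $M$ neurons and $N$ inputs. The vector $w$ lists the entries of $W_I\in\mathbb C^{M\times N}$ and $W_L\in\mathbb C^{M\times M}$. Given samples $(x_t,d_t)\in\mathbb C^N\times\mathbb C$ for $1\le t\le Q$, the states are
$$y_0=0,\qquad s_t=W_Ix_t+W_Ly_{t-1},\qquad y_t=g(\operatorname{Re}s_t)+i\,g(\operatorname{Im}s_t), \tag{3.1}$$
where $g:\mathbb R\to\mathbb R$ acts componentwise. The output is the first component $y_t^{(1)}$. Put
$$e_t=y_t^{(1)}-d_t,\qquad F(w)=(e_1,\dots,e_Q),\qquad E(w)=\tfrac12\|F(w)\|^2. \tag{3.2}$$
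Let $J_t$ and $J$ be the Jacobians of $e_t$ and $F$. Then $\nabla E=J^TF$.

## 4 Three Classes of SCNGD Algorithms

All three algorithms have the form
$$w^{k+1}=w^k-\eta_k\nabla E(w^k). \tag{4.1}$$
The standard algorithm uses a constant $\eta_k$. We allow any *schedule*, meaning a nonincreasing positive sequence $\{\eta_k\}$ fixed in advance.

The two normalized algorithms use
$$\eta_k=\frac{\mu}{\sum_{t=1}^Q\|J_t(w^k)\|^2+\varepsilon(k)}, \tag{4.2}$$
with gain $\mu>0$. The regularization $\varepsilon(k)$ is constant in one of them and is updated by its own gradient step in the other. The convergence conditions of Xu et al. require it to stay positive, and their experiments use $\mu=1$. Our results are unchanged if equation 4.2 is read with Frobenius norms.

Convergence proofs for these algorithms rest on a descent inequality,
$$E(w^{k+1})\le E(w^k)-\sigma\eta_kG_k^2,\qquad k=0,1,2,\dots, \tag{4.3}$$
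with a constant $\sigma>0$. Since $E\ge0$, summation and the Cauchy–Schwarz inequality then give
$$\Gamma_k^2\le\frac{E(w^0)}{\sigma k\min_{j<k}\eta_j}. \tag{4.4}$$

## 5 A Hard Training Set

Fix $Q\ge7$ and $0<\delta\le1/4$. Problem $\mathcal P(Q,\delta)$ has $M=N=1$, $g=\tanh$, and the following samples.

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | $8,\dots,Q$ |
|---|---|---|---|---|---|---|---|---|
| $x_t$ | $1$ | $-1$ | $0$ | $-1+i\delta/2$ | $0$ | $-1+i/2$ | $-1$ | $0$ |
| $d_t$ | $1$ | $1/2$ | $1-i\delta/2$ | $1$ | $1-i/2$ | $1$ | $0$ | $0$ |

We write $w=(a,r)\in\mathbb C^2$, so that
$$s_t=ax_t+ry_{t-1},\qquad r=R+iS. \tag{5.1}$$
The value of $R$ at $w^k$ is denoted by $R_k$.

The data are designed so that a small error has four consequences:

- $R$ is large, and samples 2, 6, and 7 force $S=\log R+O(1)$.
- Sample 4 leaves a residual of order $R^{-\delta}$, so the valley descends very slowly.
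- The imaginary parts of the states never saturate. They amplify a change of $\operatorname{Im}a$ by a factor of order $R$ at each of $Q-1$ time steps.
- The final zeros force $s_7=O(R^{7-Q})$, which confines the weights to a thin neighborhood of a curved surface.

The construction uses the split-complex form of the activation: one part of the neuron saturates while the other keeps its full gain.

## 6 Convergence Analysis

We keep only the first assumption of Xu et al.:

**A1.** The functions $g$, $g'$, and $g''$ are bounded.

**Remark 1.** The tanh and logistic functions satisfy A1. We assume neither bounded weights (their A2) nor finitely many stationary points (their A3).

**Theorem 1.** *Assume A1, and fix a network, a training set, $w^0$, and $\mu>0$. For all sufficiently small $\eta>0$, both the schedule $\eta_k=\eta(k+1)^{-(1-1/Q)}$ and rule 4.2 with $\varepsilon(k)=(\mu/\eta)(k+1)^{1-1/Q}$ satisfy inequality 4.3 with $\sigma=1/2$, and*
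$$\Gamma_k=O\big(k^{-1/(2Q)}\big).$$

**Theorem 2.** *Let $Q\ge7$ and $0<\delta\le1/4$. Problem $\mathcal P(Q,\delta)$ has $\inf E=0$. There are constants $\gamma,c>0$, depending only on $Q$ and $\delta$, such that the following statements hold for the nonempty open set $\Omega=\{w:E(w)<\gamma\}$.*

*a. Use rule 4.2 with $0<\mu\le1$ and with $\varepsilon(k)\ge0$ chosen in any way. For every $w^0\in\Omega$, the run is monotone and*
$$G_k\ge c\,\big(R_0^{2Q}+k\big)^{-(1+2\delta)/(2Q)}\qquad\text{for all }k.$$

*b. Fix any schedule. For almost every $w^0\in\mathbb C^2$, if the run is monotone and enters $\Omega$, then*
$$\limsup_{k\to\infty}k^\beta\,\Gamma_k=\infty\qquad\text{for every }\beta>\frac{1+2\delta}{2Q}.$$

*c. Fix any constant learning rate. For almost every $w^0\in\Omega$, either the error increases at some step or $\liminf_{k\to\infty}G_k>0$.*

**Corollary 1.** *Let $Q\ge7$ and $0\le\alpha<1-1/Q$, and choose $\delta\in(0,1/4]$ with $(1+2\delta)/Q<1-\alpha$. On $\mathcal P(Q,\delta)$, for every $\eta>0$ and almost every $w^0\in\Omega$, the schedule $\eta_k=\eta(k+1)^{-\alpha}$ satisfies inequality 4.3 for no $\sigma>0$.*

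**Theorem 3.**

*a. Let $Q\ge9$ and $K=Q/2-4$. The constants in theorem 2 can be chosen so that every polygonal path in $\Omega$ satisfies*
$$G_k\ge c\,\big(R_0^K+k\big)^{-(1+2\delta)/K}\qquad\text{for all }k.$$

*b. Conversely, take any tanh or logistic CVRNN, any $Q$ samples, any $w^0$, and any $\gamma>E(w^0)$. For each $\zeta>0$, some polygonal path in $\{E<\gamma\}$ joins $w^0$ to a point with $G\le\zeta$, using $O(\zeta^{-Q/2})$ segments as $\zeta\to0$.*

Since $\delta$ is arbitrary, statements a and b of theorem 2 show that the exponent in theorem 1 is sharp for both kinds of learning rate. In particular, no rule for adapting a nonnegative $\varepsilon(k)$ improves it when $\mu\le1$. Statement c shows that A2 cannot be removed from theorem 1 of Xu et al., however small the learning rate. Corollary 1 identifies $1-1/Q$ as the slowest power decay that guarantees the descent inequality.

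Theorem 3a places no restriction on search directions or on the information used. It covers Newton, Gauss–Newton, quasi-Newton, and conjugate gradient methods whenever the error along each step stays at or below its value at the start of that step. For $Q\ge13$ and small $\delta$, it rules out the classical count $O(\zeta^{-2})$. For $Q=20$, the length used in the experiments of Xu et al., the exponents of $1/\zeta$ in theorems 2a and 3a approach 40 and 6 as $\delta\to0$.

**Remark 2.** The lower bounds are asymptotic for fixed data, and $\gamma$ is small. Every run whose error tends to its infimum enters $\Omega$, and theorems 2a and 3a can be applied from the time of entry. We do not claim that every run enters $\Omega$. Theorem 3a does not cover steps that leave $\Omega$ and land in it again. Theorem 3b asserts the existence of a path and gives no algorithm for finding it.

## 7 Conclusion

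Without a bound on the weights, the length of the training sequence determines the worst-case order of convergence. For $Q\ge7$, the best exponent that can be guaranteed for the mean gradient norm is $1/(2Q)$. This holds both for monotone runs of nonincreasing schedules and for the normalized algorithms with $\mu\le1$ and $\varepsilon(k)\ge0$. For polygonal paths in a sublevel set of a tanh network with $Q\ge9$, the worst-case exponent of the step count lies between $Q/2-4$ and $Q/2$. One neuron with one input suffices for all of the lower bounds.

## Appendix: Proofs of Results

Section A.1 proves theorem 1. Section A.2 describes the low-error region of $\mathcal P(Q,\delta)$, and sections A.3 and A.4 deduce theorems 2 and 3. The positive constants $c$ and $C$ may change from line to line.

### A.1 The Upper Bound

**Lemma 1.** *Assume A1, and let $\rho=1+\|w\|$. With $C$ independent of $w$,*
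$$\|J\|+\|\nabla E\|\le C\rho^{Q-1},\qquad \|D^2F\|+\|\nabla^2E\|\le C\rho^{2Q-2}.$$

**Proof.** The states and residuals are bounded. Differentiating equation 3.1 gives
$$\|Ds_t\|\le C+C\rho\|Dy_{t-1}\|,\qquad \|D^2s_t\|\le C\|Dy_{t-1}\|+C\rho\|D^2y_{t-1}\|,$$
$$\|Dy_t\|\le C\|Ds_t\|,\qquad \|D^2y_t\|\le C\|Ds_t\|^2+C\|D^2s_t\|.$$
Since $y_0=0$, induction yields $\|Dy_t\|\le C\rho^{t-1}$ and $\|D^2y_t\|\le C\rho^{2t-2}$. The claims follow from equation 3.2. ∎

**Proof of Theorem 1.** Let $\eta\le1$, and put
$$B=1+\|w^0\|+\sqrt{2QE(w^0)},\qquad \rho_k=B(k+1)^{1/(2Q)}.$$
Both rules satisfy $\eta_k\le\eta(k+1)^{-(1-1/Q)}=\eta(B/\rho_k)^{2Q-2}$. Suppose that inequality 4.3 holds with $\sigma=1/2$ at all steps before $k$. Then
$$\|w^k-w^0\|^2\le\sum_{j<k}\eta_j\sum_{j<k}\eta_jG_j^2\le2QE(w^0)\,k^{1/Q},$$
so $1+\|w^k\|\le\rho_k$.

By lemma 1, step $k$ has length at most $C\eta B^{2Q-2}$, which is at most 1 for small $\eta$. On that step, $\eta_k\|\nabla^2E\|\le C\eta(2B)^{2Q-2}$, which is also at most 1 for small $\eta$. Neither condition depends on $k$. Taylor's formula now gives inequality 4.3 at step $k$, completing the induction.

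Lemma 1 also gives $\sum_t\|J_t(w^k)\|^2\le C(k+1)^{1-1/Q}$. Hence $\eta_k\ge c(k+1)^{-(1-1/Q)}$ for both rules, and equation 4.4 finishes the proof. ∎

### A.2 The Low-Error Region

We now consider $\mathcal P(Q,\delta)$. Unless stated otherwise, constants depend only on $Q$ and $\delta$. The symbols $O$, $o$, and $\asymp$ refer to the limit $E(w)\to0$, uniformly in $w$. The level $\gamma$ defining $\Omega$ is reduced finitely many times, which does not affect constants already obtained.

Write
$$x_t=\xi_t+i\kappa_t,\qquad s_t=u_t+iv_t,\qquad y_t=p_t+iq_t.$$
Then $a=u_1+iv_1$, and $\operatorname{Im}d_{t-1}=-\kappa_t$ for $2\le t\le Q$. For $R>1$, put
$$b=R-u_1,\quad z=\frac1R,\quad \theta=\frac SR,\quad \omega=\frac{S^2}R,\quad \nu=e^{-\delta S},\quad \ell=\log R-S,\quad \tau=\frac{\log R}R.$$
For $t\ge2$, equation 5.1 reads
$$u_t=\xi_tu_1-\kappa_tv_1+Rp_{t-1}-Sq_{t-1},\qquad v_t=\kappa_tu_1+\xi_tv_1+Sp_{t-1}+Rq_{t-1}. \tag{A.1}$$
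Solving the second equation for $q_{t-1}$ and substituting in the first gives the equivalent pair
$$q_{t-1}+\kappa_t=zm_t-\theta p_{t-1}, \tag{A.2}$$
$$u_t=R(p_{t-1}+\xi_t)+\kappa_tS+n_t, \tag{A.3}$$
where
$$m_t=v_t+\kappa_tb-\xi_tv_1,\qquad n_t=-\xi_tb-\kappa_tv_1-\theta m_t+\omega p_{t-1}.$$
Finally, let $b_*=\operatorname{artanh}(1/2)$ and $\ell_*=2b_*+\log(b_*/2)$.

**Lemma 2.** *As $E\to0$, we have $R\to\infty$, $\|w\|\asymp R$, and:*

1. *$1-p_t\le e^{-R/2}$ for $t=1,3,5$, and $R(1-p_6)=b_*+o(1)$.*
2. *$b=b_*+o(1)$, $\ell=\ell_*+o(1)$, and $1-p_4\asymp R^{-\delta}$.*
3. *$\operatorname{Im}e_{t-1}=q_{t-1}+\kappa_t=O(\tau)$ for $2\le t\le Q$.*
4. *$|y_t|\le|s_t|=O(R^{t-Q})$ for $7\le t\le Q$.*

**Proof.** We have $y_t=d_t+o(1)$ for every $t$. Therefore $u_1\to\infty$, $v_t=\operatorname{artanh}(\operatorname{Im}d_t)+o(1)$, $s_2=b_*+o(1)$, and $s_t=o(1)$ for $t\ge7$.

The identity $ry_1=a+s_2$ gives $r=u_1(1+o(1))$. Thus $R\to\infty$, and both $a$ and $r$ equal $R(1+o(1))$. Since $s_3=ry_2$ and $s_5=ry_4$, the ratios $u_1/R$, $u_3/R$, and $u_5/R$ tend to $1$, $1/2$, and $1$. Moreover,
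$$y_1-y_6=\frac{s_2-s_7}{r}=\frac{b_*+o(1)}R.$$
Together with $1-\tanh u=2e^{-2u}/(1+e^{-2u})$, this proves statement 1 and shows that $u_6=\frac12\log R+O(1)$.

By equation A.1,
$$u_6-u_2=-\tfrac12v_1+R(p_5-p_1)+S(q_1-q_5)=o(1)+S\big(\tfrac12+o(1)\big).$$
Hence $S=(1+o(1))\log R$, so $\theta=O(\tau)$ and $\omega=o(1)$. Equation A.3 at $t=2$, where $m_2=v_2+v_1$, gives $b=b_*+o(1)$. All the $m_t$ are therefore bounded, and equation A.2 proves statement 3.

Equation A.3 next gives $u_6=S/2+b_*+o(1)$ and $u_4=\delta S/2+b_*+o(1)$. The first relation and statement 1 yield $2e^{\ell-2b_*}=b_*+o(1)$, that is, $\ell=\ell_*+o(1)$. The second then yields $1-p_4\asymp R^{-\delta}$.

For $7\le t<Q$, we have $|s_{t+1}|=|r||y_t|\ge R|s_t|/2$. This proves statement 4. ∎

The next lemma shows that the gradient can be small only far along the valley.

**Lemma 3.** *For small $\gamma$, every $w\in\Omega$ satisfies*
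$$G\ge cR^{-1-2\delta},\qquad cR^{-2\delta}\le E\le CG^{2\delta/(1+2\delta)}. \tag{A.4}$$

**Proof.** Let $\lambda_t=U_t+iV_t$ be the backpropagated gradient of $E$ with respect to $s_t$. With $\lambda_{Q+1}=0$, the chain rule gives
$$U_t=(1-p_t^2)(\operatorname{Re}e_t+RU_{t+1}+SV_{t+1}), \tag{A.5}$$
$$V_t=(1-q_t^2)(\operatorname{Im}e_t-SU_{t+1}+RV_{t+1}), \tag{A.6}$$
$$\nabla_aE=\sum_t\lambda_t\overline{x_t},\qquad \nabla_rE=\sum_t\lambda_t\overline{y_{t-1}}. \tag{A.7}$$
Here $\nabla_aE$ and $\nabla_rE$ are the two complex components of $\nabla E$. Put $\Lambda=R^{-2\delta}+\max_t|\lambda_t|$, and note that $\tau=o(\Lambda)$.

We first identify the negligible terms. Solve equation A.6 for $V_{t+1}$, and solve equation A.5 for $U_{t+1}$ when $7\le t<Q$. In these cases the leading factors are bounded away from zero. For $t=1,3,5$, the leading factor in equation A.5 is exponentially small. Lemma 2 therefore gives
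$$V_t=O(\tau\Lambda)\ \ (t\ge2),\qquad U_t=O(\Lambda/R)\ \ (t\ge8),\qquad U_t=O(\Lambda/R^2)\ \ (t=1,3,5). \tag{A.8}$$
Let $A=(1-p_4^2)(1-p_4)\asymp R^{-2\delta}$. Equation A.5 at $t=2,4,6$ now gives
$$\operatorname{Re}e_2=O(\Lambda),\qquad U_4=-A+o(\Lambda),\qquad U_6=2b_*U_7+o(\Lambda). \tag{A.9}$$

Next we compute the gradient. From equations A.7 and A.8,
$$\nabla_rE=U_2+U_4+U_6+U_7+\tfrac i2(\delta U_4+U_6)+o(\Lambda). \tag{A.10}$$
Let $Y=\nabla_aE+\nabla_rE=\sum_t\lambda_t\overline{(x_t+y_{t-1})}$. We have $x_1+y_0=1$, and $x_t+y_{t-1}=o(1)$ for $t=2,4,6,7$. Hence
$$\operatorname{Im}Y=V_1+o(\Lambda). \tag{A.11}$$
The real part is needed more accurately:
$$\operatorname{Re}Y=\sum_{t\ge1}U_t(\xi_t+p_{t-1})+\sum_{t\ge2}V_t(\kappa_t+q_{t-1}).$$
The second sum is $O(\tau^2\Lambda)$. In the first sum, every term with $t\ne7$ is $O(\Lambda/R^2)$, by equation A.8 and statements 1 and 4 of lemma 2. The term with $t=7$ is $-(1-p_6)U_7$. Since $R\tau^2\to0$,
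$$R\operatorname{Re}Y=-b_*U_7+o(\Lambda). \tag{A.12}$$

Equations A.9 to A.11 bound $U_4$, $U_6$, $U_7$, $U_2$, and $V_1$, in that order, by $C(A+G)+o(\Lambda)$. With equation A.8, this proves
$$\Lambda\le C(R^{-2\delta}+G). \tag{A.13}$$
Now argue in the opposite order. Equation A.12 bounds $U_7$ by $CRG+o(\Lambda)$. Equation A.9 and the imaginary part of equation A.10 give the same bound for $U_6$, $U_4$, and $A$. By equation A.13, it follows that $R^{-2\delta}\le CRG$, which is the first claim.

The lower bound on $E$ follows from $1-p_4\asymp R^{-\delta}$. For the upper bound, $\operatorname{Re}e_2$ and $e_Q$ are $O(\Lambda)$, the latter by equations A.5 and A.6 at $t=Q$. All other residual components are $O(R^{-\delta})$ by lemma 2. Thus $\|F\|\le C(G+R^{-\delta})$, which is at most $CG^{\delta/(1+2\delta)}$ when $G\le1$. When $G>1$, the claim follows from $E<\gamma$. ∎

We next locate the floor of the valley. Write $\pi=(z,\theta,\omega,\nu,\ell)$, which is a function of $(R,S)$, and let $\pi_*=(0,0,0,0,\ell_*)$. Let $\psi$ be the inverse of $b\mapsto2b+\log(b/2)$ on $b>0$. Then $\psi'>0$ and $\psi''=(\psi')^3/\psi^2>0$.

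**Lemma 4.** *We have $\inf E=0$. There are $C^\infty$ functions $\hat b,\hat v,f_1,f_2,f_3$ on a neighborhood of $\pi_*$ in $\mathbb R^5$ such that*
$$\hat b(0,0,0,0,\ell)=\psi(\ell),\qquad \hat v=-\theta+z^2f_1+z\theta f_2+\theta^2f_3, \tag{A.14}$$
*and, for small $\gamma$, every $w\in\Omega$ satisfies*
$$|b-\hat b(\pi)|+|v_1-\hat v(\pi)|\le CR^{7-Q}. \tag{A.15}$$

**Proof.** For $f>0$, define $\phi(z,f)=(1-\tanh(f/z))/z$ when $z>0$, and $\phi(z,f)=0$ when $z\le0$. This function is $C^\infty$, because all of its derivatives decay exponentially as $z\downarrow0$, locally uniformly in $f$.

Write $p_t=1-zP_t$ for $t=1,3,5,6$, and put $B_t=e^{2(P_{t-1}-n_t)}$ for $t=4,6$. The relation $u_1=R-b$ and equation A.3 for $2\le t\le6$ become
$$P_1=\phi(z,1-zb),\qquad p_2=\tanh(n_2-P_1),\qquad P_3=\phi(z,p_2+zn_3),$$
$$p_4=\frac{1-\nu B_4}{1+\nu B_4},\qquad P_5=\phi(z,p_4+zn_5),\qquad P_6=\frac{2e^\ell B_6}{1+ze^\ell B_6}.$$
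Regard $\pi$, $X=(b,v_1,\dots,v_6)$, and $s_7$ as independent variables. Take the base point $\pi=\pi_*$, $b=b_*$, $v_t=\operatorname{artanh}(\operatorname{Im}d_t)$, $s_7=0$. The displayed formulas successively define $C^\infty$ functions near this point, at which $p_2=1/2$ and $p_4=1$.

Seven network equations remain for $t\le7$: equation A.2 for $2\le t\le7$, and $u_7=n_7-P_6$. When $z=\theta=\omega=\nu=0$, they reduce to
$$\tanh v_{t-1}=-\kappa_t\quad(2\le t\le7),\qquad u_7=b-2e^{\ell-2b+v_1}. \tag{A.16}$$
They hold at the base point, where their Jacobian in $X$ is triangular with nonzero diagonal. The implicit function theorem gives a locally unique smooth solution $X(\pi,s_7)$. Let $\hat b$ and $\hat v$ be the first two components of $X(\pi,0)$.

By lemma 2, the variables belonging to $w$ tend to the base point as $E(w)\to0$. They therefore lie on this solution for small $\gamma$, and equation A.15 follows from $s_7=O(R^{7-Q})$.

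Equation A.16 gives the first identity in equation A.14. Equation A.2 at $t=2,3$ reads
$$\tanh v_1=z(v_1+v_2)-\theta(1-zP_1),\qquad \tanh v_2=zv_3-\theta p_2.$$
Thus $v_1$ and $v_2$ are bounded by $C(|z|+|\theta|)$, and then $|\hat v+\theta|\le C(z^2+\theta^2)$ throughout a neighborhood of $\pi_*$. Taylor's formula in $(z,\theta)$ with integral remainder gives the second identity.

Finally, let $R\to\infty$ with $S=\log R-\ell_*$, so that $\pi\to\pi_*$. Set $a=R-\hat b(\pi)+i\hat v(\pi)$. The values given by $X(\pi,0)$ satisfy all network equations for $t\le7$, so they are the true states at this weight. Hence $y_t\to d_t$ for $t\le6$, while $s_7=0$ gives $y_t=0$ for $t\ge7$. Therefore $E\to0$. ∎

### A.3 Lower Bounds for the SCNGD Algorithms

Let $h$ be the unit vector in the direction of $\operatorname{Im}a$. Decompose a weight increment as $\Delta=\Delta_hh+\Delta_\perp$ with $\Delta_\perp\perp h$. Define
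$$\mathcal C=\{\Delta:\|\Delta_\perp\|\le|\Delta_h|\},\qquad L(w)=\|J(w)h\|^2.$$

**Lemma 5.** *Let $\gamma$ be small and $w=(a,R+iS)\in\Omega$. If $w'=w+\Delta\in\Omega$ with $\Delta\in\mathcal C$, then*
$$\|F(w')-F(w)\|\ge cR^{Q-1}\|\Delta\|. \tag{A.17}$$
*Moreover, $L\asymp R^{2Q-2}$ and $J^TJ=Lhh^T+O(R^{2Q-3})$ at $w$.*

**Proof.** The differences between the states at $w'$ and $w$ satisfy
$$\Delta s_t=x_t\Delta a+y'_{t-1}\Delta r+r\Delta y_{t-1}.$$
By induction, $|\Delta y_t|\le|\Delta s_t|\le CR^{t-1}\|\Delta\|$. Taking imaginary parts and using $S=O(\log R)$ gives
$$\Delta v_t=R\,\Delta q_{t-1}+O(\tau R^{t-1}\|\Delta\|),\qquad t\ge2.$$
Since $|q_t|,|q_t'|\le0.7$, we have $|\Delta q_t|\ge|\Delta v_t|/2$. Also, $|\Delta v_1|=|\Delta_h|\ge\|\Delta\|/\sqrt2$. Induction gives $|\Delta q_t|\ge cR^{t-1}\|\Delta\|$, which proves equation A.17.

Letting $w'\to w$ along $h$ and using lemma 1 shows that $L\asymp R^{2Q-2}$. In a unit direction orthogonal to $h$, the derivative of $y_1$ is $O(e^{-R/2})$. The derivative of $y_t$ in that direction is then $O(R^{t-2})$ for $t\ge2$. This proves the last claim. ∎

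**Proof of Theorem 2a.** Lemma 4 shows that $\inf E=0$. Suppose that $w^k\in\Omega$, and evaluate $F$ and $J$ there. Since $\sum_t\|J_t\|^2\ge\|J\|^2$, lemma 5 gives
$$\eta_k\le\|J\|^{-2}\le CR_k^{2-2Q}. \tag{A.18}$$
The step $\Delta=-\eta_kJ^TF$ has length at most $\|F\|/\|J\|\le1$, and
$$\|F+J\Delta\|^2\le\|F\|^2-\eta_kG_k^2.$$
In particular, $\eta_kG_k^2\le2\gamma$. By lemma 1 and equation A.18,
$$\|F(w^{k+1})-F-J\Delta\|\le CR_k^{2Q-2}\eta_k^2G_k^2\le C\eta_kG_k^2.$$
Combining these estimates yields
$$2E(w^{k+1})\le2E(w^k)-(1-C\sqrt\gamma)\,\eta_kG_k^2.$$
For small $\gamma$, the run therefore stays in $\Omega$ and satisfies inequality 4.3 with $\sigma=1/4$. Hence $\sum_k\eta_kG_k^2\le4\gamma$.

Equation A.18 also gives
$$R_{k+1}^Q-R_k^Q\le CR_k^{Q-1}\eta_kG_k\le C\sqrt{\eta_k}\,G_k.$$
By the Cauchy–Schwarz inequality, $R_k^Q\le R_0^Q+C\sqrt k$. The first inequality of equation A.4 completes the proof. ∎

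For schedules, we show that almost no run can remain in the valley with steps that are too long. Null-set arguments of this type are familiar near unstable stationary points (Lee, Simchowitz, Jordan, & Recht, 2016; Ahn, Zhang, & Sra, 2022). The set $\Omega$ contains no stationary point, so we compare two runs directly.

**Lemma 6.** *For small $\gamma$ and any fixed schedule, the initial weights whose runs eventually stay in $\Omega$ and satisfy $\eta_kR_k^{2Q-2}\to\infty$ form a null set.*

**Proof.** Let $w,w'\in\Omega$ with $\Delta=w'-w\in\mathcal C$. Equation A.17 gives
$$\|\Delta\|\le C\sqrt\gamma\,R^{1-Q}\le1. \tag{A.19}$$
We have
$$\nabla E(w')-\nabla E(w)=J(w)^T\big(F(w')-F(w)\big)+\big(J(w')-J(w)\big)^TF(w').$$
By lemma 1 and equation A.19, this differs from $J^TJ\Delta$ by at most
$$CR^{3Q-3}\|\Delta\|^2+C\sqrt\gamma\,R^{2Q-2}\|\Delta\|\le C\sqrt\gamma\,R^{2Q-2}\|\Delta\|.$$
By lemma 5, it therefore differs from $L\Delta_hh$ by at most $L|\Delta_h|/4$ when $\gamma$ is small.

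Let $\Delta^+$ be the difference after one gradient step of size $\eta$ from both points. Then
$$|\Delta_h^+|\ge\big(\tfrac34\eta L-1\big)|\Delta_h|,\qquad \|\Delta_\perp^+\|\le\big(\tfrac14\eta L+1\big)|\Delta_h|.$$
If $\eta L\ge4$, it follows that $\Delta^+\in\mathcal C$ and $|\Delta_h^+|\ge2|\Delta_h|$.

Let $Z_j$ be the Borel set of points $w$ such that the run started at time $j$ from $w^j=w$ has $w^k\in\Omega$ and $\eta_kL(w^k)\ge4$ for all $k\ge j$. Suppose that two points of $Z_j$ differed by a nonzero multiple of $h$. Their difference would stay in $\mathcal C$ and grow without bound, contradicting equation A.19. Thus each line parallel to $h$ meets $Z_j$ at most once, and $Z_j$ is null by Fubini's theorem.

Every run in the statement has $w^j\in Z_j$ for some $j$. It remains to show that preimages of null sets under $w\mapsto w-\eta\nabla E(w)$ are null. Choose $(a,r)$ so that $a$ and all the numbers $ax_t+r(\pm1\pm i)$ have nonzero real and imaginary parts. This excludes only finitely many hyperplanes. At the weight $T(a,r)$, induction gives $|u_t|,|v_t|\ge cT$ for large $T$. All values of $g'$ and $g''$ are then exponentially small, so $\nabla^2E\to0$ as $T\to\infty$.

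The real analytic function $\det(I-\eta\nabla^2E)$ is therefore not identically zero, and its zero set is null. Outside that set the update map is a local diffeomorphism, which proves the claim. ∎

**Proof of Theorem 2b and 2c.** Constants in this proof may depend on the run. Consider a monotone run that enters $\Omega$ and has $\Gamma_k=O(k^{-\beta})$ for some $\beta>(1+2\delta)/(2Q)$. We may assume that $\beta<1$. Put $\beta'=\beta/(1+2\delta)>1/(2Q)$.

For every large $k$, some $j\in[k/2,k)$ has $G_j\le Ck^{-\beta}$. Monotonicity and equation A.4 give
$$cR_k^{-2\delta}\le E(w^k)\le E(w^j)\le Ck^{-2\delta\beta'}.$$
Thus $R_k\ge c_1k^{\beta'}$ for all large $k$, with some $c_1>0$.

Take $n=\lceil(2R_k/c_1)^{1/\beta'}\rceil$. Then $n>k$ and $R_n\ge2R_k$. Since the schedule is nonincreasing,
$$R_k\le\|w^n-w^k\|\le\eta_k\,n\Gamma_n\le C\eta_kn^{1-\beta'}\le C\eta_kR_k^{1/\beta'-1}.$$
Consequently, $\eta_kR_k^{2Q-2}\ge cR_k^{2Q-1/\beta'}\to\infty$. The initial weight lies in the null set of lemma 6, which does not depend on $\beta$. This proves statement b.

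For statement c, suppose that a run from $\Omega$ is monotone and $\liminf G_k=0$. Equation A.4 gives $E(w^k)\to0$ and then $R_k\to\infty$. As the learning rate is constant, lemma 6 applies again. ∎

**Proof of Corollary 1.** If inequality 4.3 holds, the run is monotone, and equation 4.4 gives $\Gamma_k=O(k^{-(1-\alpha)/2})$. Since $(1-\alpha)/2>(1+2\delta)/(2Q)$, theorem 2b confines $w^0$ to a null set. ∎

### A.4 Bounds for Polygonal Paths

**Proof of Theorem 3a.** Consider a segment in $\Omega$, parametrized affinely by $[0,1]$, along which $R$ increases from $\bar R$ to at most $2\bar R$. Dots denote derivatives along the segment. Put $\varrho=\dot R/R$ and $\chi^2=\varrho^2+\dot S^2$. Then
$$\dot z=-z\varrho,\qquad \ddot z=2z\varrho^2,\qquad \dot\ell=\varrho-\dot S,\qquad \ddot\ell=-\varrho^2,\qquad R\ddot\theta=2S\varrho^2-2\varrho\dot S.$$
By lemma 2, $S=\log R+O(1)$ on the segment. For $j=0,1,2$, the $j$th derivatives of $z$ and $\theta$ are therefore $O(\tau\chi^j)$, and those of $\omega$ and $\nu$ are $o(\chi^j)$. The chain rule and equation A.14 give
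$$\ddot{\hat b}=\psi''(\ell_*)(\varrho-\dot S)^2-\psi'(\ell_*)\varrho^2+o(\chi^2),\qquad \ddot{\hat v}=-\ddot\theta+O(\tau^2\chi^2).$$
Let $H=\hat b(\pi)-\bar R\,\hat v(\pi)$. Since $1/2\le\bar R/R\le1$ and $R\tau^2\to0$,
$$\ddot H\ge\psi''(\ell_*)\dot S^2+S\varrho^2-C\big(\varrho^2+|\varrho\dot S|\big)-o(\chi^2).$$
We have $\psi''(\ell_*)>0$ and $S\to\infty$. Hence $\ddot H\ge\varrho^2\ge(\dot R/2\bar R)^2$ for small $\gamma$.

On the other hand, equation A.15 shows that $H$ is within $C\bar R^{8-Q}$ of
$$b-\bar Rv_1=\operatorname{Re}(r-a)-\bar R\operatorname{Im}a,$$
which is affine along the segment. Therefore
$$\frac1{16}\Big(\frac{\dot R}{\bar R}\Big)^2\le H(0)-2H(\tfrac12)+H(1)\le C\bar R^{8-Q}.$$
The total increase of $R$ on the segment is thus $\dot R\le C\bar R^{1-K}$. For small $\gamma$, this is less than $\bar R$.

No step of a polygonal path in $\Omega$ can double $R$, since its initial part would violate this bound. Every step therefore satisfies $R_{k+1}\le R_k(1+CR_k^{-K})$, and so $R_{k+1}^K\le R_k^K+C$. It follows that $R_k^K\le R_0^K+Ck$, and equation A.4 completes the proof. ∎

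**Proof of Theorem 3b.** Constants here may depend on the network, the data, $w^0$, and $\gamma$. The function $E$ is definable in the real field with exponentiation, which is o-minimal (Wilkie, 1996). We use three standard facts about o-minimal expansions of the real field (van den Dries, 1998):

- Connected components of definable sets are definable.
- A definable family of nonempty sets has a definable selection.
- A definable function on a half-line is eventually $C^2$, with a second derivative that does not change sign.

Let $\mathcal U$ be the component of $\{E<\gamma\}$ containing $w^0$. Following the penalization idea of Ekeland (1974), minimize $E(w)+\|w-w^0\|/t$ over $\overline{\mathcal U}$ for $t\ge1$. A minimizer exists by coercivity, and we select one, $w(t)$, definably. Comparison with $w^0$ gives
$$E(w(t))\le E(w^0),\qquad \|w(t)-w^0\|\le tE(w^0).$$
Since $E=\gamma$ on the boundary of $\mathcal U$, the minimizer is an interior point. Hence $G(w(t))\le1/t$.

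On some half-line $[t_0,\infty)$, the curve is $C^2$ and each coordinate of $w'(t)$ is monotone. These coordinates are bounded because $w(t)$ grows at most linearly. Thus $\int_{t_0}^\infty\|w''(t)\|\,dt<\infty$.

Let $T=\max(t_0,1/\zeta)$. For any $n\ge1$, divide $[t_0,T]$ into at most $2n$ intervals, each of length at most $T/n$ and with $\int\|w''\|\le C/n$ on it. The piecewise linear interpolant is within $CT/n^2$ of the curve, and both lie in a ball of radius $CT$. By lemma 1, along the interpolant,
$$\|F\|\le\sqrt{2E(w^0)}+CT^Q/n^2.$$
This is less than $\sqrt{2\gamma}$ for a suitable $n=O(T^{Q/2})$. Finally, since $\mathcal U$ is open and connected, a fixed polygonal path in $\mathcal U$ joins $w^0$ to $w(t_0)$. The combined path ends at $w(T)$, where $G\le\zeta$. ∎
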